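\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathcal{E}}
\newcommand\HH{\mathcal{H}}
\newcommand\MM{\mathcal{M}_1(\RR^+)}
\newcommand\Mbar{\overline{\mathcal{M}}}
\newcommand\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the large deviations principle for biorthogonal ensembles under a confinement condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

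\maketitle

\begin{abstract}
We give a short proof of Butez's large deviations principle for biorthogonal ensembles, based on quantile functions. The upper bound follows from Fatou's lemma. The lower bound follows from two averaging inequalities, with no smoothing of the target measure. The hypotheses of the 2016 statement do not ensure that the model and its rate function exist, so we add one confinement condition. It holds whenever the energy kernel is bounded from below, as the original proof requires. It also holds for the Dykema--Haagerup model, whose kernel is not bounded from below.
\end{abstract}

\section{Introduction and results}

This note simplifies the proof of the large deviations principle for biorthogonal ensembles stated by Butez in \cite[Theorem 1.2]{butez}. All our references to that paper are to its 2016 arXiv version. Biorthogonal ensembles go back to Muttalib \cite{muttalib} and Borodin \cite{borodin}. Their particles repel each other twice, once directly and once through a function $g$. Large deviations were obtained by Eichelsbacher, Sommerauer and Stolz \cite{ess} when $g$ is an integer power, following Ben Arous and Guionnet \cite{bag}. Bloom, Levenberg, Totik and Wielonsky \cite{bltw} treated holomorphic $g$ by potential theory, and Butez considered increasing functions of class $C^1$.

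Write $\RR^+=[0,\infty)$ and fix $b>0$. The particles $(x_1,\dots,x_n)\in(0,\infty)^n$ have density
\begin{equation}\label{gas}
\frac1{Z_n}\,e^{-n\sum_{j}V(x_j)}\prod_{j=1}^n x_j^{b-1}\prod_{i<j}|x_i-x_j|\,|g(x_i)-g(x_j)|.
\end{equation}
Their empirical measure $\mu_n=\frac1n\sum_j\delta_{x_j}$ belongs to the space $\MM$ of probability measures on $\RR^+$, which carries the weak topology.

The motivating example is $V(x)=x$, $g=\log$, $b=1$, which we call the Dykema--Haagerup model. Cheliotis \cite{cheliotis} showed that \eqref{gas} is then the law of the eigenvalues of $\frac1nT_nT_n^*$, where $T_n$ is lower triangular with independent standard complex Gaussian entries. In this model $\mu_n$ converges weakly in probability to the Dykema--Haagerup distribution $\mu_{DH}$, see \cite{dh,cheliotis}.

\begin{definition}[Energy]\label{def:I}
For $x,y>0$ let
\[
F(x,y)=V(x)+V(y)-\log|x-y|-\log|g(x)-g(y)|.
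\]
We set $I(\mu)=\frac12\iint F\,d\mu\,d\mu$ if $\mu$ is carried by $(0,\infty)$ and $F\in L^1(\mu\otimes\mu)$. Otherwise we set $I(\mu)=+\infty$.
\end{definition}

In terms of the logarithmic energy $\EE(\mu)=-\iint\log|x-y|\,d\mu(x)d\mu(y)$, this is the functional of \cite{butez}:
\begin{equation}\label{three}
I(\mu)=\frac12\EE(\mu)+\frac12\EE(g_*\mu)+\int V\,d\mu .
\end{equation}
Under the hypotheses below, Definition \ref{def:I} only settles the cases in which \eqref{three} is indeterminate (Remark \ref{rem:three}).

\begin{definition}[Potential at rank $t$]
Let $g^\pm=\max(\pm g,0)$. For $x>0$ and $t\in[0,1]$ we set
\begin{gather*}
U_0(x)=V(x)-\log(1+g^-(x)),\qquad U_1(x)=V(x)-\log x-\log(1+g^+(x)),\\
U_t=(1-t)U_0+tU_1,\qquad m(t)=\inf_{x>0}U_t(x).
\end{gather*}
\end{definition}

We will see that $U_t$ is the potential felt by the particle which has a proportion $t$ of the others on its left. We make two assumptions, of which the first is the hypothesis of \cite{butez}.
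\begin{itemize}
\item[(H1)] The function $g$ is $C^1$ on $(0,\infty)$ with $g'>0$, the function $V$ is continuous on $\RR^+$, and for some $\beta>b$,
\[
\varliminf_{x\to\infty}\frac{V(x)}{\beta\log x}>1\qquad\text{and}\qquad\varliminf_{x\to\infty}\frac{V(x)}{\beta\log|g(x)|}>1 .
\]
\item[(H2)] $\displaystyle\int_0^1m(t)\,dt>-\infty$.
\end{itemize}

\begin{theorem}[Large deviations principle for $\mu_n$]\label{LDP}
Assume \textup{(H1)} and \textup{(H2)}. Then every $Z_n$ is finite, $\inf I$ is finite, and $n^{-2}\log Z_n\to-\inf I$. With $\tilde I=I-\inf I$, every Borel set $A\subset\MM$ satisfies
\[
-\inf_{\mathrm{Int}A}\tilde I\le\varliminf_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in A)\le\varlimsup_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in A)\le-\inf_{\mathrm{Clo}A}\tilde I .
\]
The function $\tilde I$ is lower semi-continuous, has compact level sets, and is strictly convex where it is finite.
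\end{theorem}

In \cite{butez} the theorem is stated under (H1) alone, and in that form it is false. The proof given there uses a further property, namely that $F$ is bounded from below (see the reduction to ``nice'' measures in \cite[Section 2.2]{butez}). The next proposition shows that (H2) is weaker than this property and that it cannot be dropped. It plays no part in the proof of Theorem \ref{LDP}.

\begin{proposition}[Assumptions on $g$ and $V$]\label{hyp}
Assume \textup{(H1)}.
\begin{itemize}
\item[\textup{(i)}] Suppose that $U_1$ is bounded from below on $[1,\infty)$ and that $g(x)=O(|\log x|^\alpha)$ as $x\to0$, for some $\alpha\ge0$. Then \textup{(H2)} holds. The first condition is satisfied if $\beta\ge2$, and both are satisfied if $F$ is bounded from below.
\item[\textup{(ii)}] Suppose that $U_1$ is bounded from below on $[1,\infty)$ and that $\inf_{(0,1]}g'>0$. Then \textup{(H2)} holds if and only if $\inf I>-\infty$.
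\item[\textup{(iii)}] It can happen that $Z_n=\infty$ for all $n\ge2$. It can also happen, with $\beta$ arbitrarily large, that every $Z_n$ is finite and $\inf I=-\infty$.
\end{itemize}
\end{proposition}

By (i), Theorem \ref{LDP} applies to $V(x)=x$ with $g(x)=x^\theta$, $\theta>0$, and with $g=\log$. In the last case $F(x,1)\to-\infty$ as $x\to0$, so an argument that needs a kernel bounded from below does not apply as it stands.

The main simplification is in the lower bound. In \cite{butez}, following Hiai and Petz \cite{hp}, the target measure is mollified, its density is made bounded from above and below, and the spacings of its quantiles are estimated in the two scales $x$ and $g(x)$. The shortest other route that we know uses Jensen's inequality \cite{cgz,dlr,gz}. It treats measures with a density, and it leaves as a hypothesis that these approximate every measure in energy (condition (H4) in \cite{cgz}, condition (A2') in \cite{gz}). For \eqref{gas}, the usual verification of this hypothesis takes a mollification, the convexity of $\EE$, and an extra argument for $\EE(g_*\mu)$, which is not translation invariant.

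Our lower bound needs no mollification, convexity, entropy or spacing estimate. We place the particles in the images of short intervals under the quantile function. The energy of the target measure then bounds both the energy of these configurations and the cost of their small volume. For the upper bound we order the particles and apply Fatou's lemma with the potentials $U_t$. The kernel is not truncated and exponential tightness is not needed. Lower semi-continuity and compactness of the level sets follow from the two bounds.

Several ingredients are borrowed. Boxes placed between quantiles are used in \cite{hp,butez}, and the comparison of a discrete energy with an integral over shifted quantile cells is in \cite{bag}. We take from Hardy \cite{hardy}, who follows \cite{hk}, the idea of replacing exponential tightness by a compactification, and the use of the chordal distance for convexity. The passage from local to global bounds is standard \cite[Theorem 4.1.11]{dz}. So is the reduction of the upper bound to a lower limit of energies, see \cite{gz}, and a version of Fatou's lemma appears in the upper bound of Wang and Zeng \cite{wz} for $\beta$-ensembles. Integrals of Legendre transforms such as the one in (H2) are familiar expressions for energies in pluripotential theory \cite{wn}. What we believe to be new is the choice of boxes with its volume bound \eqref{volume}, and the use of the potentials $U_t$ in the upper bound.

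We also recover the two corollaries stated in \cite{butez}.

\begin{corollary}[Convergence and variational characterization]\label{cor}
Under \textup{(H1)} and \textup{(H2)}, the functional $I$ has a unique minimizer, and almost surely $\mu_n$ converges weakly to it. For $V(x)=x$ and $g=\log$, this minimizer is $\mu_{DH}$.
\end{corollary}

Section \ref{sec:proof} contains the whole proof of Theorem \ref{LDP}. The corollary and the proposition are proved in Section \ref{sec:rest}.

\section{Proof of the large deviations principle}\label{sec:proof}

We assume (H1) and (H2) throughout this section. We first check strict convexity, which is not used in the rest of the proof. We then prove local upper and lower bounds for the non-normalized measures, and combine them.

We work in the compact metrizable space $\Mbar=\mathcal M_1([0,\infty])$. It contains $\MM$ as a topological subspace, and $I=+\infty$ outside this subspace. For $A\subset\Mbar$, let $Q_n(A)$ be the integral over $\{\mu_n\in A\}$ of \eqref{gas} without the factor $1/Z_n$. Thus $Z_n=Q_n(\Mbar)$.

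The quantile function of $\mu\in\Mbar$ is $q(t)=\inf\{x:\mu([0,x])\ge t\}$, for $0<t<1$. It is non-decreasing and sends the Lebesgue measure to $\mu$. A sequence in $\Mbar$ converges to $\mu$ if and only if its quantile functions converge to $q$ almost everywhere. If $x_1\le\dots\le x_n$, the quantile function of $\mu_n$ is $q_n(t)=x_{\lceil nt\rceil}$.

\subsection{Convexity of the rate function}

We use one classical fact \cite[Lemma I.1.8]{st}: the compactly supported probability measures on $\CC$ with finite logarithmic energy form a convex set, on which $\EE$ is strictly convex.

The map $S(u)=1/(u+\mathrm i)$ is a homeomorphism from $\RR\cup\{\infty\}$ onto a circle of diameter $1$, and $|S(u)-S(v)|=|u-v|/\sqrt{(1+u^2)(1+v^2)}$. With $W(x)=V(x)-\frac12\log[(1+x^2)(1+g(x)^2)]$ we get
\[
F(x,y)=-\log|S(x)-S(y)|-\log|S(g(x))-S(g(y))|+W(x)+W(y),
\]
where the first two terms are non-negative. If $I(\mu)<\infty$, then $F(\cdot,y)\in L^1(\mu)$ for some $y>0$. Since $W$ is bounded on $[y/2,2y]$ and $F(\cdot,y)-W$ is bounded outside it, $W\in L^1(\mu)$. Hence, for $\mu$ carried by $(0,\infty)$, the value $I(\mu)$ is finite exactly when the three terms of
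\[
\frac12\EE(S_*\mu)+\frac12\EE((S\circ g)_*\mu)+\int W\,d\mu
\]
are finite, and it is then their sum. Both push-forwards are affine and injective in $\mu$. So $\{I<\infty\}$ is convex and $I$ is strictly convex on it.

\subsection{Proof of the upper bound}

\begin{lemma}\label{upper}
Every $Z_n$ is finite. If $\mu\in\Mbar$ and $c<I(\mu)$ is real, then $\mu$ has an open neighborhood $G$ such that $\varlimsup n^{-2}\log Q_n(G)\le-c$.
\end{lemma}

\begin{proof}
\emph{First step: two consequences of \textup{(H2)}.} Let
\[
h(x)=U_0(x)-U_1(x)=\log x+\log(1+g^+(x))-\log(1+g^-(x)).
\]
Then $U_t=U_0-th$, and $|h|\to\infty$ at $0$ and at $\infty$. At infinity, $h=O(V)$ by (H1). At $0$, we have $\log(1+g^-)=O(|\log x|)$ because $U_t$ is bounded from below for some $t\in(0,1)$, and so $h=O(|\log x|)$. As $0<b<\beta$, we can fix $\eps\in(0,\frac12]$ such that the measure
\[
d\rho(x)=x^{b-1}e^{-V(x)+\eps|h(x)|}\,dx
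\]
on $(0,\infty)$ has finite mass $\|\rho\|$.

The function $m$ is bounded from above, so $\ell(t)=\min\{m(\eps t),\,m(1-\eps+\eps t)\}$ is integrable on $(0,1)$ by (H2). Since $U_r$ is affine in $r$, for all $r,t\in[0,1]$ we have
\[
\ell(t)\le U_{(1-\eps)r+\eps t}=U_r+\eps(r-t)h=U_t+(1-\eps)(t-r)h .
\]
Use the middle expression as it stands, and the last one with $r=0$ where $h\le0$ and $r=1$ where $h>0$. This gives
\begin{align}
U_r+\eps|r-t|\,|h|&\ge\ell(t),\label{minor}\\
U_t&\ge\ell(t)+\tfrac12t(1-t)|h|.\label{coercive}
\end{align}

\emph{Second step: ordering the particles.} For $0<x\le y$ we have
\begin{equation}\label{split}
F(x,y)=K(x,y)+U_0(x)+U_1(y),
\end{equation}
where
\[
K(x,y)=-\log\frac{y-x}{y}-\log\frac{g(y)-g(x)}{(1+g^+(y))(1+g^-(x))}.
\]
Both fractions lie in $[0,1]$, so $K$ is continuous with values in $[0,\infty]$. Now write
\[
Q_n(A)=\int_{\{\mu_n\in A\}}e^{-\HH_n}\,d\rho^{\otimes n},\qquad
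\HH_n=\sum_{i<j}F(x_i,x_j)+\eps\sum_j|h(x_j)| .
\]
Let $n\ge2$ and, by symmetry, $x_1\le\dots\le x_n$. The particle $x_j$ is the left member of $n-j$ pairs and the right member of $j-1$ pairs. So \eqref{split} gives
\begin{equation}\label{discrete}
\frac{\HH_n}{n(n-1)}\ge\iint_{\lceil ns\rceil<\lceil nt\rceil}K(q_n(s),q_n(t))\,ds\,dt+\int_0^1u_n(t)\,dt,
\end{equation}
where
\[
u_n(t)=U_{r_n(t)}(q_n(t))+\frac{\eps}{n-1}|h(q_n(t))|,\qquad r_n(t)=\frac{\lceil nt\rceil-1}{n-1}.
\]
Since $|r_n(t)-t|\le1/n$, inequality \eqref{minor} gives $u_n\ge\ell$. Thus $\HH_n$ is bounded from below and $Z_n<\infty$. Also $Z_1\le\|\rho\|$.

\emph{Last step: Fatou's lemma.} The mass $\|\rho\|^n$ is $e^{O(n)}$. It is therefore enough to find $G$ such that $\HH_n\ge cn(n-1)$ on $\{\mu_n\in G\}$ for all large $n$. Suppose there is no such $G$. Then, along a subsequence, there are configurations with $\mu_n\to\mu$ and $\HH_n<cn(n-1)$. Their quantile functions $q_n$ converge almost everywhere to the quantile function $q$ of $\mu$.

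We have $|u_n(t)-U_t(q_n(t))|\le\frac2n|h(q_n(t))|$. So, for almost every $t$, the sequence $u_n(t)$ tends to $U_t(q(t))$ if $0<q(t)<\infty$, and by \eqref{coercive} it tends to $+\infty$ otherwise. As $K\ge0$ and $u_n\ge\ell$, Fatou's lemma applies to \eqref{discrete}. It shows that $\mu$ is carried by $(0,\infty)$ and that
\begin{equation}\label{fatou}
\iint_{s<t}K(q(s),q(t))\,ds\,dt+\int_0^1U_t(q(t))\,dt\le c .
\end{equation}
In particular both integrands are integrable, and by \eqref{coercive} so is $t(1-t)h(q(t))$. The identities
\[
(1-t)U_0=(1-t)U_t+t(1-t)h,\qquad tU_1=tU_t-t(1-t)h
\]
then show that $U_0(q(s))$ and $U_1(q(t))$ are integrable over $\{s<t\}$, and that their integrals add up to $\int_0^1U_t(q(t))\,dt$. By \eqref{split}, $F\in L^1(\mu\otimes\mu)$ and the left side of \eqref{fatou} equals $I(\mu)$. This contradicts $c<I(\mu)$.
\end{proof}

\subsection{Proof of the lower bound}

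\begin{lemma}\label{lower}
If $G\subset\Mbar$ is open and $\sigma\in G$, then $\varliminf n^{-2}\log Q_n(G)\ge-I(\sigma)$.
\end{lemma}

\begin{proof}
We may assume that $I(\sigma)<\infty$. The measures $\sigma(\,\cdot\mid[1/k,k])$ converge to $\sigma$, and their energies converge to $I(\sigma)$ by dominated convergence. So we may also assume that $\sigma$ is carried by some $[1/k,k]$. Choose a constant $C$ such that, on $[1/k,k]^2$,
\[
L(x,y):=C-\log|x-y|-\log|g(x)-g(y)|\ \ge\ \max(0,-\log|x-y|).
\]
Let $q$ be the quantile function of $\sigma$ and let $\lambda(s,t)=L(q(s),q(t))$. This function is symmetric, non-negative and integrable on $(0,1)^2$, and
\begin{equation}\label{Isigma}
I(\sigma)=\frac12\iint\lambda-\frac C2+\int V\,d\sigma .
\end{equation}

Fix $\delta\in(0,1)$. Cut each interval $(\frac{j-1}n,\frac jn)$ into a left part $A_j$ of length $(1-\delta)/n$ and a right part $B_j$ of length $\delta/n$. Let $J_j$ be the smallest closed interval containing $q(B_j)$, and let $\Delta_n=J_1\times\dots\times J_n$.

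\emph{Position.} A configuration in $\Delta_n$ is ordered, and $q(t-\frac1n)\le q_n(t)\le q(t+\frac1n)$ for $\frac1n<t<1-\frac1n$. Hence $\mu_n\to\sigma$ for every choice of configurations in the sets $\Delta_n$. It follows that $\Delta_n\subset\{\mu_n\in G\}$ for large $n$, and that $\int V\,d\mu_n\to\int V\,d\sigma$ uniformly on $\Delta_n$.

\emph{Energy.} Let $x\in\Delta_n$ and $i<j$. If $s\in A_{i+1}$ and $t\in A_j$, then $q(s)$ and $q(t)$ both lie in $[x_i,x_j]$. This includes the case $j=i+1$. Since $g$ is increasing, $L(x_i,x_j)\le\lambda(s,t)$. Average this inequality over $A_{i+1}\times A_j$. These rectangles are disjoint and lie in $\{s<t+\frac1n\}$, so
\begin{equation}\label{energy}
\frac1{n^2}\sum_{i<j}L(x_i,x_j)\le\frac1{(1-\delta)^2}\iint_{s<t+1/n}\lambda\ \xrightarrow[n\to\infty]{}\ \frac1{2(1-\delta)^2}\iint\lambda .
\end{equation}

\emph{Volume.} If $s,t\in B_j$, then $-\log|J_j|\le-\log|q(s)-q(t)|\le\lambda(s,t)$. Averaging over $B_j\times B_j$ and summing over $j$, we get
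\begin{equation}\label{volume}
-\frac1{n^2}\log\mathrm{Vol}(\Delta_n)\le\frac1{\delta^2}\iint_{|s-t|<1/n}\lambda\ \xrightarrow[n\to\infty]{}\ 0 .
\end{equation}

On $\Delta_n$ we have $\prod_jx_j^{b-1}=e^{O(n)}$, so the non-normalized density there is
\[
\exp\Big(\frac C2n^2-\sum_{i<j}L(x_i,x_j)-n^2\int V\,d\mu_n+O(n)\Big).
\]
Integrating it over $\Delta_n$ and using \eqref{energy} and \eqref{volume}, we obtain
\[
\varliminf_{n\to\infty}\frac1{n^2}\log Q_n(G)\ge\frac C2-\frac1{2(1-\delta)^2}\iint\lambda-\int V\,d\sigma .
\]
By \eqref{Isigma}, the right side tends to $-I(\sigma)$ as $\delta\to0$.
\end{proof}

\subsection{End of the proof of Theorem \ref{LDP}}

Let $c<I(\mu)$ and let $G$ be the neighborhood given by Lemma \ref{upper}. By Lemma \ref{lower}, $I\ge c$ on $G$. Thus $I$ is lower semi-continuous on the compact space $\Mbar$. Its level sets are therefore compact, and they lie in $\MM$. Its infimum is attained, so it is not $-\infty$. It is not $+\infty$ either: the uniform law on $[1,2]$ has finite energy, because $\min_{[1,2]}g'>0$.

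Let $D\subset\Mbar$ be closed and let $c<\inf_DI$. Finitely many neighborhoods given by Lemma \ref{upper} cover $D$, so $\varlimsup n^{-2}\log Q_n(D)\le-c$. Together with Lemma \ref{lower}, this gives
\[
\varlimsup_{n\to\infty}\frac1{n^2}\log Q_n(D)\le-\inf_DI,\qquad
\varliminf_{n\to\infty}\frac1{n^2}\log Q_n(G)\ge-\inf_GI
\]
for all closed $D$ and open $G$ in $\Mbar$. The choice $D=G=\Mbar$ gives $n^{-2}\log Z_n\to-\inf I$.

Finally, if $A\subset\MM$, then $\mathrm{Clo}A$ and $\mathrm{Int}A$ are the traces on $\MM$ of a closed set and of an open set of $\Mbar$. Outside $\MM$, the measure $Q_n$ vanishes and $I=+\infty$. Dividing by $Z_n$, we obtain the inequalities of the theorem. \qed

\begin{remark}[The two formulas for $I$]\label{rem:three}
Suppose that the right side of \eqref{three} is well defined in $[-\infty,\infty]$. If $\mu$ has an atom, its value is $+\infty=I(\mu)$. Otherwise its value is $\frac12\iint F\,d\mu\,d\mu$, which is $I(\mu)$ unless it is $-\infty$. In that last case, monotone convergence would give $I(\mu(\,\cdot\mid[1/k,k]))\to-\infty$, whereas $\inf I$ is finite.
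\end{remark}

\section{Proof of Corollary \ref{cor} and Proposition \ref{hyp}}\label{sec:rest}

\begin{proof}[Proof of Corollary \ref{cor}]
The minimum of $I$ is attained, and by strict convexity at a single measure $\nu$. If $G$ is an open neighborhood of $\nu$, then $\inf_{G^c}\tilde I>0$, since the level sets are compact. Hence $\sum_n\PP(\mu_n\notin G)<\infty$. The Borel--Cantelli lemma, applied to a countable base of neighborhoods, gives $\mu_n\to\nu$ almost surely. The Dykema--Haagerup model satisfies (H1) with any $\beta$, and (H2) by Proposition \ref{hyp}(i). In this model $\mu_n\to\mu_{DH}$ in probability, so $\nu=\mu_{DH}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hyp}]
The letter $C$ denotes constants that depend only on $g$, $V$ and $\alpha$. By (H1), $U_0$ is bounded from below on $[1,\infty)$. So in (i) and (ii) we have $U_t\ge-C$ on $[1,\infty)$ for all $t$.

(i) For $x=e^{-y}\le1$, the inequality $1+y\le(1+ty)/t$ gives
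\[
U_t(x)\ge ty-\alpha\log(1+y)-C\ge\alpha\log t-C .
\]
Since $\log t$ is integrable on $(0,1)$, (H2) holds. If $\beta\ge2$, then for large $x$ both $\log x$ and $\log(1+g^+(x))$ are at most $V(x)/2+\log2$, so $U_1$ is bounded from below on $[1,\infty)$. Suppose now that $F$ is bounded from below. Letting $x\to0$ in $F(x,1)$ shows that $g$ is bounded near $0$. Moreover $F(x,1)-U_1(x)$ is bounded for $x\ge2$, so $U_1$ is bounded from below on $[1,\infty)$.

(ii) One implication is part of Theorem \ref{LDP}. For the other, suppose that (H2) fails, and let $\phi_t(x)=-t\log x-\log(1+g^-(x))$. Since $U_t\ge\phi_t-C$ on $(0,1]$ and $\phi_t(1)\le0$, we have
\[
\int_0^1\inf_{(0,1]}\phi_t\,dt=-\infty .
\]
Fix $a\in(0,1)$ and let $p(t)$ minimize $\phi_t$ on $[a,1]$. Adding the inequalities $\phi_s(p(s))\le\phi_s(p(t))$ and $\phi_t(p(t))\le\phi_t(p(s))$ shows that $p$ is non-decreasing. Let $\nu$ be the image of the Lebesgue measure on $(0,1)$ under $q(t)=\frac{1+t}2p(t)$, and let $\tau$ be the uniform law on $[2,3]$.

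For $s<t$ we have $q(t)-q(s)\ge\frac{t-s}2p(t)$. For $y\in[2,3]$ we have
\[
g(y)-g(q(t))\ge g(2)-g(p(t))\ge\frac{1+g^-(p(t))}{C}.
\]
Using $\inf_{(0,1]}g'>0$, we deduce
\[
F(q(s),q(t))\le C-2\log(t-s)-2\log p(t),\qquad F(q(t),y)\le C-\log(1+g^-(p(t))).
\]
As $F$ is bounded from below on $[a/2,3]^2$, the measure $\frac13\nu+\frac23\tau$ has finite energy, and
\[
I\Big(\frac13\nu+\frac23\tau\Big)=\frac19I(\nu)+\frac29\iint F\,d\nu\,d\tau+\frac49I(\tau)\le C+\frac29\int_0^1\min_{[a,1]}\phi_t\,dt .
\]
The constant does not depend on $a$. By monotone convergence, the right side tends to $-\infty$ as $a\to0$.

(iii) Take $b=1$, $g(x)=x$ and $V(x)=\frac32\log(1+x)$. Then (H1) holds with $\beta=\frac54$. When the other variables are fixed and distinct, the non-normalized density is of order $x_n^{n/2-2}$ as $x_n\to\infty$. So $Z_n=\infty$ for $n\ge2$.

Next take $V(x)=x$ and $g(x)=x-\exp\sqrt{\log(1+1/x)}$. Then $g'\ge1$, and (H1) holds for every $\beta>b$. Every $Z_n$ is finite, since $|g(x)|=x^{-o(1)}$ at $0$ and $g(x)\sim x$ at infinity. Evaluating $U_t$ at $x=\exp(-1/(4t^2))$ gives $m(t)\le C-1/(4t)$ for small $t$. So (H2) fails, and $\inf I=-\infty$ by (ii).
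\end{proof}

\section{Perspectives}

In Section \ref{sec:proof}, the derivative of $g$ was used only once, to exhibit a measure of finite energy. Theorem \ref{LDP} therefore holds, with the same proof, when $g$ is merely continuous and strictly increasing, provided that the other assumptions are kept and $I$ is not identically $+\infty$.

We have shown that (H2) is necessary only in the setting of Proposition \ref{hyp}(ii). We do not characterize all the pairs $(g,V)$ that satisfy (H1) and the conclusion of the theorem. Finally, both of our bounds rely on the order of the real line. For gases in higher dimension we refer to \cite{bltw,cgz,dlr,gz}.

\end{document}
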